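\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\ran}{ran}

\title{Error Feedback Lowers the Tolerance Exponent of the Inexact
Halpern-accelerated Preconditioned Proximal Point Algorithm from $3/2$ to $1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Lan, Hou, Liang and Toh proved that the inexact Halpern-accelerated
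preconditioned proximal point algorithm with relaxation $0<\rho<2$ has squared
residual $\Oh(1/k^2)$ if its tolerances satisfy $\sum_k k^2\varepsilon_k^2<\infty$.
We show that much coarser solves suffice once the residual left by each subproblem
is fed back into the next one as a linear term. With subproblem tolerances $\eta_k$,
the accelerated rate then holds at every iterate, uniformly over problems, if and
only if $\sup_k\sum_{i<k}(i+1)^2\eta_i^2/(k-i)<\infty$. This admits
$\eta_k=k^{-\alpha}$ for every $\alpha>1$, in place of $\alpha>3/2$, and even the
nonsummable choice $\eta_k=1/(k\sqrt{\log k})$. Tolerances of order $1/k$ give the
same rate in mean square, and hence for the best iterate. The preconditioner $\M$ may
be singular and the residuals may lie outside its range, provided that $(\M+\A)^{-1}$
is Lipschitz. The results therefore apply to preconditioned ADMM and PDHG with both
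subproblems solved inexactly.
\end{abstract}

\section{Introduction}

Let $\A:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ be maximally monotone. Our subject
is the inclusion problem
\begin{equation}\label{prob}
\text{Find}\quad x^*\in\mathbb{R}^n\quad\text{such that}\quad 0\in\A x^*.
\end{equation}
Many splitting methods for \eqref{prob} iterate a resolvent $\J=(\M+\A)^{-1}\M$ whose
preconditioner $\M$ is only positive semidefinite \cite{BCLN,SYZZ}. Examples are the
preconditioned alternating direction method of multipliers (pADMM) and the
primal--dual hybrid gradient (PDHG) method. With exact resolvents, Halpern's anchoring
\cite{Halpern} gives a fixed-point residual of order $1/k$ \cite{Kim,Lieder,SYZZ}.

Yang, Lan, Hou, Liang and Toh \cite{Y} studied the inexact scheme
\begin{equation}\label{old}
\|y^k-\J x^k\|\le\varepsilon_k,\qquad
x^{k+1}=\beta_kx^0+(1-\beta_k)\big[\rho y^k+(1-\rho)x^k\big],
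\end{equation}
which they call iHP-GPPA. For $\beta_k=1/(k+r)$ with $r\ge2$, their main result
\cite[Theorem 4.2]{Y} gives $\|x^k-\J x^k\|_\M^2=\Oh(1/k^2)$ if $0<\rho<2$ and
$\sum_kk^2\varepsilon_k^2<\infty$, or if $\rho=2$ and $\sum_kk\varepsilon_k<\infty$.
Thus the subproblems must be solved to accuracy about $k^{-3/2}$ to return a point of
accuracy $k^{-1}$. Three issues arise in closing this gap.

\textbf{Accumulation of errors}. The exponent $3/2$ appears, for $\M=\I$ and $\rho=1$,
in Liang et al.\ \cite{LTZ}; see also \cite[Lemma 2.5]{AKW}. It cannot be lowered if
only the sizes of the errors in \eqref{old} are controlled (Example~\ref{ex}).
Lee \cite[Theorem 2]{Lee} recently showed that another method, the dual Halpern
iteration, is more robust. For a nonexpansive map on a normed space and initial
distance $D$, its residual is at most
\begin{equation}\label{lee}
\frac{8D}{k+4}+4\sum_{i<k}\frac{\varepsilon_i}{k-i+2}.
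\end{equation}
That method needs the horizon $k$ in advance, and the bound concerns its final step.

\textbf{Use of the subproblem residual}. In practice the error criterion in
\eqref{old} is verified through a computed residual vector, as in
\cite[Section 5]{Y}, but only the norm of that vector is used. The hybrid proximal
extragradient method of Solodov and Svaiter \cite{SS} also uses its direction, to
correct the step. Regularized versions with relative errors reach the pointwise rate
$1/k$ up to a logarithm \cite{AMS}, and anchored extra-proximal schemes have recently
been developed for higher-order methods \cite{JY}.

\textbf{Singular preconditioners}. In the preconditioned setting, the extragradient
correction applies $\M^{-1}$ to the residual. This requires a coupled linear solve, and
it is undefined if the residual is outside $\ran\M$. The latter already happens for
classical ADMM.

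We instead add the accumulated residual to the next subproblem as a linear term. This
costs one stored vector and no linear solve. The device is known as error feedback in
gradient compression \cite{Seide,KRSJ}. For $\M=\I$ it is equivalent, after a change of
variables, to anchoring the extragradient update of \cite{SS}. Write $\eta_k$ for the
tolerance on the $k$th subproblem residual, and put
\begin{equation}\label{H}
H_k:=\Big(\sum_{i=0}^{k-1}\frac{(i+r-1)^2\eta_i^2}{k-i}\Big)^{1/2}.
\end{equation}
Our results for $0<\rho<2$ are the following.
\begin{itemize}
\item We prove a bound at every iterate in which the weighted sum of squared
tolerances of \cite{Y} is replaced by $H_k^2$ (Theorem~\ref{main}). It contains
\cite[Theorem 4.2(i)]{Y} as a special case. Residuals outside $\ran\M$ are allowed
when $(\M+\A)^{-1}$ is Lipschitz, the hypothesis of \cite[Corollary 4.3]{Y}.

\item We give a matching lower bound for every tolerance sequence. Hence
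$\sup_kH_k<\infty$ is necessary and sufficient for a uniform accelerated rate. This
condition is strictly weaker than that of \cite{Y}, and strictly weaker than requiring
\eqref{lee} to be $\Oh(1/k)$. For $\M=\I$ and $\eta_k=\eta/(k+r-1)$, the worst-case
residual is asymptotically $\eta\sqrt{\log k}/((2-\rho)k)$.

\item Tolerances of order $1/k$ give the accelerated rate in mean square and for the
best iterate, with no logarithmic loss.

\item For pADMM and PDHG, convergence and the nonergodic $\Oh(1/k)$ KKT rate hold with
subproblem tolerances $\Oh(1/(k\sqrt{\log k}))$, under the assumptions on the problem
data made in \cite{Y}.
\end{itemize}
The gain requires access to the residual vectors. We do not weaken the condition of
\cite{Y} at $\rho=2$, and Example~\ref{ex} explains why.

The proof uses the potential function of \cite{Diak,Y}. It also uses an auxiliary
sequence steered to meet the iterate at a chosen time, an idea that comes from shifted
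interpolation \cite{BSA} and is related to the moving comparison points of \cite{ZG}.
The main new step treats residuals outside $\ran\M$, by comparing the iterates with two
time shifts of the auxiliary sequence.

Section~\ref{s2} fixes notation and proves two inequalities. Section~\ref{s3} states
the algorithm, and Section~\ref{s4} contains the upper and lower bounds.
Section~\ref{s5} treats pADMM and PDHG, and Section~\ref{s6} concludes.

\section{Notation and preliminaries}\label{s2}

\textbf{Operators}. Throughout, \eqref{prob} has a solution $x^*$ and $\M$ is
admissible. This means that $\M$ is self-adjoint and positive semidefinite, and that
$\J:=(\M+\A)^{-1}\M$ is single-valued with full domain. We write
$\langle a,b\rangle_\M=\langle a,\M b\rangle$, $\|\cdot\|_\M$ for the seminorm,
$\M^\dagger$ for the pseudoinverse, and $\R:=\I-\J$. Since $\M\R x\in\A\J x$,
monotonicity gives
\begin{equation}\label{coco}
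\|\R x-\R x'\|_\M^2\le\langle\R x-\R x',x-x'\rangle_\M .
\end{equation}
In particular, $\R$ is nonexpansive in the seminorm. Some results assume the following.
\begin{itemize}
\item[(L)] $\Q:=(\M+\A)^{-1}$ is single-valued and $L$-Lipschitz on $\mathbb{R}^n$,
where $L>0$.
\end{itemize}
Condition (L) implies admissibility and is automatic if $\M\succ0$.

\textbf{Parameters}. Unless stated otherwise, $0<\rho<2$ and $r\ge2$. We set
\[
t_k=k+r-1,\quad \beta_k=1/t_{k+1},\quad \theta=\rho(2-\rho),\quad
\kappa=\max\{r-1,2/\rho\},\quad D=\|x^0-x^*\|_\M .
\]

\textbf{Weighted sums}. Let $\Delta a_i=a_{i+1}-a_i$. For a fixed $k\ge1$, put
$N_i=k-i$ and
\[
[a]_j^2=\sum_{i=0}^{k-1}\frac{\|a_i\|^2}{N_i^{\,j}}\quad(j=0,1,2),\qquad
\V(a)^2=\sum_{i=0}^{k-2}\frac{\|\Delta a_i\|^2}{N_i}.
\]
We write $[a]_{j,\M}$ when $\|\cdot\|_\M$ replaces $\|\cdot\|$. Note that
$[a]_2\le[a]_1\le[a]_0$ and $[a]_2\le2\sup_i\|a_i\|$.

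We use Hardy's inequality
$\sum_{i=1}^m(i^{-1}\sum_{j<i}\alpha_j)^2\le4\sum_{j<m}\alpha_j^2$ for $\alpha_j\ge0$.
To identify the limit of the iterates we also use the following result.

\begin{proposition}[{\cite[Theorem 4.1]{Y}}]\label{cited}
If $\sum_k\varepsilon_k<\infty$, then the points $y^k$ in \eqref{old} converge to the
unique solution $\bar x$ of \eqref{prob} that minimizes $\|x^0-\cdot\|_\M$.
\end{proposition}

Under (L) we have $s-\M\Q s\in\A\Q s$ for every $s$, and therefore
\[
\gap(s,s'):=\langle s-s',\Q s-\Q s'\rangle-\|\Q s-\Q s'\|_\M^2\ge0 .
\]
The next lemma shows that $\Q$ is nearly affine where these gaps are small. Its first
step is the averaging argument behind the transportation formula of \cite{BSS}.

\begin{lemma}[Four-point inequality]\label{four}
Under (L), for all $s_1,s_2,s_3,s_4\in\mathbb{R}^n$,
\[
\|\Q s_1+\Q s_2-\Q s_3-\Q s_4\|\le
2\sqrt{L\gap(s_1,s_2)}+2\sqrt{L\gap(s_3,s_4)}+L\|s_1+s_2-s_3-s_4\|.
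\]
\end{lemma}
\begin{proof}
Let $m=(s_1+s_2)/2$ and $\bar q=(\Q s_1+\Q s_2)/2$. For any $p$, put $q=\Q(m+p)$. The
parallelogram identity for the quadratic form
$(s,z)\mapsto\langle s,z\rangle-\|z\|_\M^2$ gives
\[
0\le\tfrac12\gap(m+p,s_1)+\tfrac12\gap(m+p,s_2)
=\langle p,q-\bar q\rangle-\|q-\bar q\|_\M^2+\tfrac14\gap(s_1,s_2).
\]
Hence $\langle p,\bar q-\Q m\rangle\le L\|p\|^2+\frac14\gap(s_1,s_2)$. The choice
$p=(\bar q-\Q m)/(2L)$ yields $\|\bar q-\Q m\|^2\le L\gap(s_1,s_2)$. Argue in the same
way for $s_3,s_4$, and apply (L) to the two midpoints.
\end{proof}

\begin{lemma}[Weighted comparison]\label{comp}
Let $a_i,b_i$ $(0\le i<k)$ and $C_0=0,C_1,\dots,C_k$ be vectors. Define
\[
d_i=(1-\rho)a_i+\rho b_i,\quad
\gamma_i=\langle a_i-b_i,b_i\rangle_\M+\rho^{-1}\langle\Delta C_i,b_i\rangle,\quad
\Lambda^2=\sum_{i<k}\frac{\|C_{i+1}\|^2}{N_i},
\]
and $S=\sum_{i<k}(\|d_i\|_\M^2-\|a_i\|_\M^2)/N_i$. Then
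\begin{gather}
\|d_i\|_\M^2-\|a_i\|_\M^2+\theta\|a_i-b_i\|_\M^2+2\rho\gamma_i
=2\langle\Delta C_i,b_i\rangle,\label{c0}\\
S+\theta[a-b]_{1,\M}^2+2\rho\sum_{i<k}\frac{\gamma_i}{N_i}
\le2\Lambda\big(\V(b)+2[b]_2\big),\label{c1}\\
-S\le\|a_0\|_\M^2+2[a]_{2,\M}^2+\sum_{i<k-1}\|a_{i+1}-d_i\|_\M^2.\label{c2}
\end{gather}
\end{lemma}
\begin{proof}
Expanding $\|a_i-\rho(a_i-b_i)\|_\M^2$ gives \eqref{c0}. Summation by parts gives
\[
\sum_{i<k}\frac{\langle\Delta C_i,b_i\rangle}{N_i}
=\langle C_k,b_{k-1}\rangle
-\sum_{i<k-1}\frac{\langle C_{i+1},\Delta b_i\rangle}{N_i}
-\sum_{i<k-1}\frac{\langle C_{i+1},b_{i+1}\rangle}{N_iN_{i+1}} .
\]
By the Cauchy--Schwarz inequality, the three terms are at most $\Lambda[b]_2$,
$\Lambda\V(b)$ and $\Lambda[b]_2$. This proves \eqref{c1}. Finally, for $i<k-1$ and
$f_i=a_{i+1}-d_i$,
\[
\frac{\|a_{i+1}\|_\M^2}{N_{i+1}}-\frac{\|d_i\|_\M^2}{N_i}
\le\frac{\|a_{i+1}\|_\M^2}{N_iN_{i+1}}+\frac{2\|a_{i+1}\|_\M\|f_i\|_\M}{N_i}
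\le\frac{2\|a_{i+1}\|_\M^2}{N_{i+1}^2}+\|f_i\|_\M^2 .
\]
Summing over $i$ proves \eqref{c2}.
\end{proof}

\section{An inexact Halpern-accelerated algorithm with error feedback}\label{s3}

\noindent\textbf{Algorithm 1.} Choose $x^0$ and tolerances
$\eta_k,\varepsilon_k\ge0$, and set $c^0=0$. For $k=0,1,\dots$, find $z^k,e^k,y^k$
such that
\begin{equation}\label{sub}
e^k\in\A z^k+\M(z^k-x^k)+c^k,\qquad\|e^k\|\le\eta_k,\qquad\|y^k-z^k\|\le\varepsilon_k,
\end{equation}
and update
\begin{equation}\label{upd}
\begin{aligned}
x^{k+1}&=\beta_kx^0+(1-\beta_k)\big[\rho y^k+(1-\rho)x^k\big],\\
c^{k+1}&=(1-\beta_k)\big[\rho e^k+(1-\rho)c^k\big].
\end{aligned}
\end{equation}

Here $e^k$ is the residual reported by the inner solver, and $c^k$ is the feedback
term. The tolerance $\varepsilon_k$ covers any further error that is not reported.
Normally $\varepsilon_k=0$ and $y^k=z^k$. At the other extreme, $\eta_k\equiv0$ gives
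$c^k=0$ and $z^k=\J x^k$, so Algorithm~1 becomes \eqref{old}. The subproblem in
\eqref{sub} has an exact solution if (L) holds or if $c^k\in\ran\M$.

Define $C_k=t_kc^k$ and the computable vector
\begin{equation}\label{v}
v^k:=\M(x^k-z^k)+e^k-c^k\in\A z^k .
\end{equation}
Since $1-\beta_k=t_k/t_{k+1}$, the second update in \eqref{upd} reads
\begin{equation}\label{dC}
\Delta C_k=\rho t_k(e^k-c^k).
\end{equation}
The vector $e^k-c^k$ is the residual of $z^k$ in the subproblem without feedback. Thus
$C_k$ is a weighted sum of all such earlier residuals. The feedback keeps this sum small.

\begin{lemma}\label{carry}
For $k\ge1$, we have
$\Lambda_k:=\big(\sum_{i<k}\|C_{i+1}\|^2/N_i\big)^{1/2}\le\rho(1-|1-\rho|)^{-2}H_k$
and $[\Delta C]_1\le3\Lambda_k$.
\end{lemma}
\begin{proof}
We have $C_{i+1}=\rho\sum_{l=0}^i(1-\rho)^lt_{i-l}e^{i-l}$ and
$1/N_i\le(l+1)/N_{i-l}$. Minkowski's inequality gives
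$\Lambda_k\le\rho H_k\sum_{l\ge0}|1-\rho|^l\sqrt{l+1}$, which implies the first bound.
The second follows from $C_0=0$ and $1/N_i\le2/N_{i-1}$.
\end{proof}

\section{Convergence analysis}\label{s4}

In all proofs we translate the problem so that $x^0=0$.

\subsection{Convergence rate}

We begin with a version of the descent argument in \cite[Lemma 4.4]{Y}.

\begin{lemma}[Descent property]\label{desc}
For arbitrary vectors $E_i$, let $\xi^0=x^0$ and
\begin{equation}\label{xi}
t_{i+1}\xi^{i+1}=x^0+t_i\xi^i-\rho G_i+E_i,\qquad G_i:=t_i\R\xi^i .
\end{equation}
Then, for every $m\ge0$,
\begin{gather*}
\|G_m\|_\M\le\kappa D+\Big(\frac1\theta\sum_{i<m}\|E_i\|_\M^2\Big)^{1/2},\\
\frac{2-\rho}4\sum_{i<m}\|\Delta G_i\|_\M^2
\le\kappa^2D^2+\frac1{2-\rho}\sum_{i<m}\|E_i\|_\M^2 .
\end{gather*}
\end{lemma}
\begin{proof}
Put $g_i=\R\xi^i$. By \eqref{xi}, $t_i\Delta\xi^i=E_i-\rho G_i-\xi^{i+1}$ and
$t_{i+1}\Delta\xi^i=E_i-\rho G_i-\xi^i$. Hence
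\begin{align*}
t_it_{i+1}\langle\Delta g_i,\Delta\xi^i\rangle_\M
&=\langle\Delta G_i,E_i-\rho G_i\rangle_\M
-\langle G_{i+1},\xi^{i+1}\rangle_\M+\langle G_i,\xi^i\rangle_\M,\\
t_it_{i+1}\|\Delta g_i\|_\M^2
&=\|\Delta G_i\|_\M^2-\langle G_{i+1},g_{i+1}\rangle_\M+\langle G_i,g_i\rangle_\M .
\end{align*}
Let $\mathcal{L}_i=\frac\rho2\|G_i\|_\M^2+\langle G_i,\J\xi^i\rangle_\M+\frac{D^2}{2\rho}$.
Inserting the two identities in \eqref{coco} gives
\begin{equation}\label{dL}
\Delta\mathcal{L}_i+\tfrac{2-\rho}2\|\Delta G_i\|_\M^2\le\langle\Delta G_i,E_i\rangle_\M .
\end{equation}
Since $\langle G_i,\J\xi^i-x^*\rangle_\M\ge0$, we have
$\mathcal{L}_i\ge\frac\rho2\|G_i+x^*/\rho\|_\M^2$. Since $\J\xi^0=-g_0$ and
$\|g_0\|_\M\le D$,
\[
\tfrac2\rho\mathcal{L}_0
=(t_0-1/\rho)^2\|g_0\|_\M^2+\rho^{-2}(D^2-\|g_0\|_\M^2)\le(\kappa-1/\rho)^2D^2 .
\]
By Young's inequality, \eqref{dL} implies
$\frac2\rho\Delta\mathcal{L}_i\le\|E_i\|_\M^2/\theta$. Summing and using
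$\|x^*\|_\M=D$ proves the first claim. For the second, bound the right side of
\eqref{dL} by $\frac{2-\rho}4\|\Delta G_i\|_\M^2+\frac1{2-\rho}\|E_i\|_\M^2$, sum, and
use $\mathcal{L}_m\ge0$.
\end{proof}

We can now state the main result. Recall $H_k$ from \eqref{H}, and let
\[
B_k:=\kappa D+\Big(\frac{\rho\|\M\|_2}{2-\rho}\sum_{i<k}t_i^2\varepsilon_i^2\Big)^{1/2}.
\]

\begin{theorem}[Convergence rate]\label{main}
Let $\{x^k\}$ be generated by Algorithm~1, and let $k\ge1$.
\begin{itemize}
\item[(i)] If $e^i\in\ran\M$ for all $i<k$, then
\[
\|x^k-\J x^k\|_\M\le\frac1{k+r-1}\bigg[B_k+\frac1{2-\rho}
\Big(\sum_{i<k}\frac{t_i^2\|e^i\|_{\M^\dagger}^2}{k-i}\Big)^{1/2}\bigg]
+\|c^k\|_{\M^\dagger}.
\]
\item[(ii)] If (L) holds, then, with no restriction on the directions of the $e^i$,
\[
\|x^k-\J x^k\|_\M\le\frac{B_k+K\big(H_k+\sqrt{B_kH_k}\big)}{k+r-1},
\]
where $K$ depends only on $\rho$, $L$ and $\|\M\|_2$.
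\end{itemize}
In either setting, $\|x^k-\J x^k\|_\M^2=\Oh(1/k^2)$ whenever $\sup_kH_k<\infty$ and
$\sum_kt_k^2\varepsilon_k^2<\infty$.
\end{theorem}

\begin{proof}
The last assertion follows from (i) and (ii), because $t_k\|c^k\|\le\Lambda_k$ and
Lemma~\ref{carry} applies. Fix $k$. We define $\xi$ by \eqref{xi} with
\[
E_i=\rho t_i(y^i-z^i)+F_i\quad(i<k),\qquad E_i=0\quad(i\ge k),
\]
where the vectors $F_i$ will be chosen recursively. Lemma~\ref{desc} and Minkowski's
inequality give
\begin{equation}\label{G}
\|G_i\|_\M\le B_k+\theta^{-1/2}[F]_{0,\M}\qquad\text{for all }i\ge0 .
\end{equation}
Put
\begin{equation}\label{defs}
p^i=\J\xi^i,\quad h_i=t_i(x^i-\xi^i),\quad\phi_i=t_i(z^i-p^i),\quad
d_i=(1-\rho)h_i+\rho\phi_i .
\end{equation}
Then $h_0=0$, and \eqref{upd} and \eqref{xi} show that $h_{i+1}=d_i-F_i$ for $i<k$.

\medskip
\textit{Statement (i)}. Let $\hat h_i=h_i-\M^\dagger C_i$ and
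$\hat d_i=d_i-\M^\dagger C_{i+1}$, and choose $F_i=\hat d_i/N_i$. Then $\hat h_0=0$ and
$\hat h_{i+1}=N_{i+1}F_i$. Consequently $\hat h_k=0$, and
\begin{equation}\label{tele}
\sum_{i<k}\frac{\|\hat d_i\|_\M^2-\|\hat h_i\|_\M^2}{N_i}
=\sum_{i<k}(N_i-N_{i+1})\|F_i\|_\M^2=[F]_{0,\M}^2 .
\end{equation}
Put $u_i=t_i\M^\dagger e^i$ and $a_i=\hat h_i-\phi_i+u_i$. By \eqref{dC},
$\hat d_i=\hat h_i-\rho a_i$. Since $e^i,c^i\in\ran\M$, we have
$\M a_i=t_i(v^i-\M\R\xi^i)$, so monotonicity gives $\langle a_i,\phi_i\rangle_\M\ge0$.
Therefore
\[
\|\hat d_i\|_\M^2-\|\hat h_i\|_\M^2
\le-\theta\|a_i\|_\M^2+2\rho\langle a_i,u_i\rangle_\M
\le\frac{\rho^2}\theta\|u_i\|_\M^2 .
\]
By \eqref{tele}, $\theta^{-1/2}[F]_{0,\M}\le[u]_{1,\M}/(2-\rho)$. The equality
$\hat h_k=0$ means that $\xi^k=x^k-\M^\dagger c^k$. Statement (i) now follows from
\eqref{G} and the nonexpansiveness of $\R$.

\medskip
\textit{Statement (ii)}. We write $\lesssim$ for an inequality up to a factor depending
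only on $\rho$, $L$ and $\|\M\|_2$, and abbreviate $\Lambda=\Lambda_k$. Choose
$F_i=d_i/N_i$. Then $h_{i+1}=N_{i+1}F_i$, so that $\xi^k=x^k$. By \eqref{sub} and
\eqref{dC},
\[
z^i=\Q s^i,\quad\text{where}\quad s^i:=\M x^i+\frac{\Delta C_i}{\rho t_i},
\qquad\text{and}\qquad p^i=\Q\M\xi^i .
\]

\textit{Step 1: comparing $x^i$ with $\xi^i$.} Apply Lemma~\ref{comp} to
$(a,b)=(h,\phi)$. Here $\gamma_i=t_i^2\gap(s^i,\M\xi^i)\ge0$, and $S=[F]_{0,\M}^2$ by
the computation in \eqref{tele}. Thus
\begin{equation}\label{Theta}
\Theta^2:=[F]_{0,\M}^2+\theta[h-\phi]_{1,\M}^2+2\rho\sum_{i<k}\frac{\gamma_i}{N_i}
\le2\Lambda\big(\V(\phi)+2[\phi]_2\big).
\end{equation}
Let $\Gamma=B_k+\Theta+\Lambda$. We will show that
$\V(\phi)+[\phi]_2\lesssim\Gamma$.

We have $[h]_{2,\M}\le[F]_{0,\M}\le\Gamma$. From
$\Delta h_i=-\rho(h_i-\phi_i)-F_i$ we get $[\Delta h]_{1,\M}\lesssim\Gamma$. Since
$t_i+N_i\ge k$,
\[
\frac1{t_i^2N_i}=\frac1{t_i+N_i}\Big(\frac1{t_i^2}+\frac1{t_iN_i}\Big)
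\le\frac1{kt_i^2}+\frac1{N_i^2}.
\]
Hardy's inequality and $h_0=0$ then give
$[h/t]_{1,\M}^2\le4[\Delta h]_{1,\M}^2+[h]_{2,\M}^2$, where $h/t$ is the sequence
$(h_i/t_i)$. By (L), $\|\phi_i\|\lesssim\|h_i\|_\M+\|\Delta C_i\|$. Together with
Lemma~\ref{carry}, these estimates yield
\begin{equation}\label{step1}
[h]_{2,\M}+[\Delta h]_{1,\M}+[h/t]_{1,\M}+[\Delta C]_1+[\phi]_2+[\phi/t]_1
\lesssim\Gamma .
\end{equation}
It remains to bound $\V(\phi)$.

\textit{Step 2: comparing $\xi^{i+2}$ with $\xi^i$.} Call a sequence $(u_i)_{i\ge0}$
\emph{bounded} if $\sup_i\|u_i\|_\M\lesssim\Gamma$, and \emph{square-summable} if
$\sum_{i\ge0}\|u_i\|_\M^2\lesssim\Gamma^2$. A bounded sequence divided by $t_i$ is
square-summable.

The sequence $E$ is square-summable. By Lemma~\ref{desc}, $G$ is bounded and $\Delta G$
is square-summable. Since $t_i\xi^i=\sum_{j<i}(E_j-\rho G_j)$, the sequence $\xi$ is
bounded. So is
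\[
Y_i:=t_i\Delta\xi^i=E_i-\rho G_i-\xi^{i+1}.
\]
Hence $\Delta\xi$ is square-summable, and then so is $\Delta Y$. Define
\begin{align*}
\tilde h_i&=t_i(\xi^{i+2}-\xi^i), & U_i&=t_i(\xi^{i+2}-2\xi^{i+1}+\xi^i),\\
\tilde\phi_i&=t_i(p^{i+2}-p^i), & W_i&=t_i(p^{i+2}-2p^{i+1}+p^i).
\end{align*}
The identities
\[
\tilde h_i=Y_i+Y_{i+1}-\Delta\xi^{i+1},\quad U_i=\Delta Y_i-\Delta\xi^{i+1},\quad
\tilde h_i-\tilde\phi_i=\Delta G_i+\Delta G_{i+1}-\frac{2G_{i+2}}{t_{i+2}}
\]
show that $\tilde h$ is bounded, and that $U$ and
$\tilde f_i:=\Delta\tilde h_i+\rho(\tilde h_i-\tilde\phi_i)$ are square-summable. By
(L), $\sup_i\|\tilde\phi_i\|\lesssim\Gamma$.

Apply \eqref{c1} and \eqref{c2} to $(a,b)=(\tilde h,\tilde\phi)$, with the zero
sequence in place of $C$. The last sum in \eqref{c2} is then
$\sum_{i<k-1}\|\tilde f_i\|_\M^2$, and we obtain
\[
\sum_{i<k}\frac{\tilde\gamma_i}{N_i}\lesssim\Gamma^2,\qquad
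\tilde\gamma_i:=t_i^2\gap(\M\xi^{i+2},\M\xi^i).
\]
Lemma~\ref{four} at the points $\M\xi^{i+2},\M\xi^i,\M\xi^{i+1},\M\xi^{i+1}$ gives
$\|W_i\|\le2\sqrt{L\tilde\gamma_i}+L\|\M U_i\|$. Moreover,
$\Delta\tilde\phi_i=W_i+(t_iW_{i+1}+\tilde\phi_{i+1})/t_{i+1}$. Using
$1/N_i\le1/N_{i+1}$ for the terms with index $i+1$, we conclude that
\begin{equation}\label{step2}
[W]_1+\V(\tilde\phi)\lesssim\Gamma .
\end{equation}

\textit{Step 3: comparing $x^i$ with $\xi^{i+2}$.} Apply \eqref{c1} and \eqref{c2} to
$(a,b)=(h-\tilde h,\phi-\tilde\phi)$ and the sequence $C$ of the algorithm. The vectors
in the last sum of \eqref{c2} are now $-F_i-\tilde f_i$. Steps 1 and 2 give
\begin{equation}\label{step3}
\sum_{i<k}\frac{\gamma_i'}{N_i}\lesssim\Gamma^2+\Lambda\V(\phi),\qquad
\gamma_i':=t_i^2\gap(s^i,\M\xi^{i+2}).
\end{equation}

\textit{Step 4: closing the estimate.} For $i\le k-2$,
\begin{align*}
t_i(z^{i+1}+p^{i+1}-z^i-p^{i+2})&=\Delta\phi_i-\phi_{i+1}/t_{i+1}-W_i,\\
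t_i(x^{i+1}+\xi^{i+1}-x^i-\xi^{i+2})&=\Delta h_i-h_{i+1}/t_{i+1}-U_i .
\end{align*}
Lemma~\ref{four} at the points $s^{i+1},\M\xi^{i+1},s^i,\M\xi^{i+2}$ therefore gives
\begin{multline*}
\|\Delta\phi_i\|\lesssim\sqrt{\gamma_{i+1}}+\sqrt{\gamma_i'}
+\frac{\|\phi_{i+1}\|+\|h_{i+1}\|_\M}{t_{i+1}}+\|W_i\|\\
+\|\Delta h_i\|_\M+\|U_i\|_\M+\|\Delta C_i\|+\|\Delta C_{i+1}\|.
\end{multline*}
Square, divide by $N_i$, and sum over $i\le k-2$. By the definition of $\Theta$, the
square-summability of $U$, and \eqref{step1}--\eqref{step3}, we get
$\V(\phi)^2\lesssim\Gamma^2+\Lambda\V(\phi)$. Hence $\V(\phi)\lesssim\Gamma$.

Now \eqref{Theta} gives $\Theta^2\lesssim\Lambda(B_k+\Theta+\Lambda)$, and so
\begin{equation}\label{final}
\Theta\lesssim\Lambda+\sqrt{B_k\Lambda}\lesssim H_k+\sqrt{B_kH_k}
\end{equation}
by Lemma~\ref{carry}. Since $\xi^k=x^k$ and $[F]_{0,\M}\le\Theta$, statement (ii)
follows from \eqref{G}.
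\end{proof}

For $\eta_k\equiv0$, statement (i) reads $t_k\|\R x^k\|_\M\le B_k$. This recovers
\cite[Theorem 4.2(i)]{Y} under the same hypotheses.

\subsection{Sharpness}

In the following constructions $\M=\I$, $x^0=x^*=0$ and $y^k=z^k$. Every choice of the
residuals $e^i$ defines a run. With $X_i=t_i(x^i-c^i)$, relations
\eqref{upd}--\eqref{dC} give
\[
X_{i+1}=X_i-\rho t_iv^i,\qquad v^i=\R(X_i/t_i+e^i).
\]
Identify $\mathbb{R}^2$ with $\mathbb{C}$, with imaginary unit $\iota$. If $\A$ is
multiplication by $\iota\omega$ with $\omega>0$, then $\R$ is multiplication by
$\lambda=\iota\omega/(1+\iota\omega)$, and
\begin{equation}\label{lin}
X_{i+1}=\tau X_i-\rho\lambda t_ie^i,\qquad\tau=1-\rho\lambda,\qquad
|\tau|^2=1-\theta|\lambda|^2 .
\end{equation}
As $\omega$ varies, $|\lambda|$ takes every value in $(0,1)$.

\begin{proposition}[Lower bound for every tolerance sequence]\label{lower}
For every $\{\eta_i\}$ and $k\ge1$, there are a problem on $\mathbb{R}^{2k}$ with
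$\M=\I$ and $D=0$, and a run of Algorithm~1 with $\varepsilon_i\equiv0$, such that
$t_k\|\R x^k\|\ge\rho H_k/48$.
\end{proposition}
\begin{proof}
We take a product of $k$ planar problems. In the $i$th plane the residual is nonzero
only at iteration $i$. It suffices to obtain
$t_k|\R x^k|\ge\rho t_i\eta_i/(48\sqrt N)$ in that plane, where $N=k-i$, and we may
assume $\eta_i>0$.

Let $\omega=1/(3\sqrt N)$ and $b=2\eta_i/3$. Let $\A$ be multiplication by
$\iota\omega$ plus the normal cone of the disk $\{|z|\le b\}$. We have $x^i=c^i=0$. For
a value $\nu\in\{0,1/3\}$ to be chosen, take
\[
z^i=b,\qquad v^i=b(\nu+\iota\omega)\in\A z^i,\qquad e^i=v^i+z^i .
\]
Then $|v^i|\le b/2$, so $|e^i|\le\eta_i$ and $|X_{i+1}|/t_{i+1}\le b$. On the disk, $\R$
is multiplication by $\lambda$. Hence $X_{j+1}=\tau X_j$ for all $j>i$, by induction.
Also $C_k=\rho(1-\rho)^{N-1}t_ie^i$. Therefore $t_kx^k=X_k+C_k=\rho t_ibP_\nu$, where
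\[
P_\nu=\tau^{N-1}+\big[(1-\rho)^{N-1}-\tau^{N-1}\big](1+\nu+\iota\omega).
\]
We have $\tau^{N-1}=P_0-3(1+\iota\omega)(P_{1/3}-P_0)$ and
$|\tau|^{2(N-1)}\ge(1-\omega^2)^{N-1}\ge8/9$. So one of the two values of $\nu$ gives
\[
|P_\nu|\ge\frac{\sqrt{8/9}}{1+2\sqrt{10}}\ge\frac18 .
\]
Finally, every $x$ satisfies $\R x=(\nu'+\iota\omega)\J x$ for some $\nu'\ge0$. Thus
$|x|\le(1+1/\omega)|\R x|\le4\sqrt N|\R x|$, and the required bound follows.
\end{proof}

\begin{corollary}[Sharp inexactness condition]\label{iff}
Let $\varepsilon_k\equiv0$ and $L\ge1$. The quantity $t_k\|x^k-\J x^k\|_\M$ is bounded
uniformly over $k$, over all problems of any dimension that satisfy (L),
$\|\M\|_2\le1$ and $D\le1$, and over all runs of Algorithm~1, if and only if
$\sup_kH_k<\infty$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{main}(ii) with Proposition~\ref{lower}.
\end{proof}

For $\eta_k=t_k^{-1}(\log(k+2))^{-q}$ with $q\ge0$, splitting the sum \eqref{H} at
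$k/2$ shows that $H_k^2$ has order $(\log k)^{1-2q}$. The condition thus holds exactly
when $q\ge1/2$. At $q=0$ we can determine the leading constant, which shows that the
factor $1/(2-\rho)$ in Theorem~\ref{main}(i) is optimal.

\begin{proposition}[Exact error amplification]\label{const}
Let $\M=\I$, $\varepsilon_k\equiv0$ and $\eta_k=\eta/t_k$ with $\eta>0$. The supremum
of $t_k\|\R x^k\|$ over all problems with $D\le1$ and all runs is
$(1+o(1))\,\eta\sqrt{\log k}/(2-\rho)$ as $k\to\infty$.
\end{proposition}
\begin{proof}
Here $H_k^2=\eta^2\sum_{j=1}^k1/j$ and $\|C_k\|\le\rho\eta/(1-|1-\rho|)$, so
Theorem~\ref{main}(i) gives the upper bound.

For the lower bound we use $D=0$ and scale to $\eta=1$. Let $k$ be so large that
$s_0:=3\log k/(k-1)<\theta$. Take the $k$-point Gauss rule for the measure $ds/s$ on
$[s_0,\theta]$. Its nodes lie in $(s_0,\theta)$, its weights are positive, and it is
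exact for polynomials of degree at most $2k-1$. To each node $s$ with weight $w$,
attach a plane \eqref{lin} with $\theta|\lambda|^2=s$. In that plane choose the
residuals so that
\[
X_0=0,\qquad X_i=\frac{\sqrt w}{(2-\rho)|\lambda|}\,\bar\tau^{N_i}(1+N_is)
\quad(1\le i\le k).
\]
Since $|\tau|^2=1-s$ and $1+(N-1)s-(1-s)(1+Ns)=Ns^2$, relation \eqref{lin} gives
$|t_ie^i|^2=wN^2s^2(1-s)^{N-1}$ for $1\le i<k$, where $N=N_i$. Summing over the planes,
\[
\|t_ie^i\|^2\le N^2\int_0^1s(1-s)^{N-1}\,ds=\frac N{N+1}<1 .
\]
For $i=0$ we have $|t_0e^0|^2=w(1-s)^{k-1}(k-1+1/s)^2\le4w/k$. The weights sum to
$\log(\theta/s_0)=(1+o(1))\log k$, so $\|t_0e^0\|\le1$ for large $k$. The run is
therefore admissible, and $\|\R X_k\|^2=\log(\theta/s_0)/(2-\rho)^2$. Since $\R$ is
linear, $t_kx^k=X_k+C_k$ and $C_k$ is bounded, the claim follows.
\end{proof}

The next example shows that both the feedback and the restriction $\rho<2$ matter.

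\begin{example}\label{ex}
Run \eqref{old} on $\A=\iota\omega$ from $x^0=0$, with subproblem residuals
$\delta^i=\A y^i+y^i-x^i$. Then
\begin{equation}\label{nofb}
t_k\R x^k=\lambda(1-\lambda)\sum_{i<k}\tau^{k-1-i}\rho t_i\delta^i .
\end{equation}
(a) Let $|\lambda|^2=1/(2k)$, so that $|1-\lambda|^2\ge1/2$ and $|\tau|^{2k}\ge1/2$.
Residuals with $|\delta^i|=\eta_i$ and aligned phases give
$t_k|\R x^k|\ge\rho(8k)^{-1/2}\sum_{i<k}t_i\eta_i$. This is unbounded for
$\eta_i=(i+1)^{-\alpha}$ with $\alpha<3/2$.

\noindent(b) Let $\rho=2$ and $\omega=1$, so that $\tau=-\iota$. Put
$C_i=\rho\sum_{j<i}t_j\delta^j$. Summation by parts turns \eqref{nofb} into
$\frac12\big[C_k+(\tau-1)\sum_{0<i<k}\tau^{k-1-i}C_i\big]$. For suitable phases its
modulus is at least $\frac12\sum_{i\le k}|C_i|$. At $\rho=2$, therefore, bounds on the
accumulated residuals must themselves be summable.
\end{example}

\subsection{Convergence and computable residual bounds}

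We turn to the vector $v^k\in\A z^k$ in \eqref{v}, whose norm provides a stopping test.

\begin{corollary}[Global convergence]\label{conv}
Suppose that (L) holds, $\sup_kH_k<\infty$ and $\sum_kt_k^2\varepsilon_k^2<\infty$.
Then $\|v^k\|=\Oh(1/k)$, and $x^k$, $y^k$ and $z^k$ converge to the solution $\bar x$
of Proposition~\ref{cited}.
\end{corollary}
\begin{proof}
By Lemma~\ref{carry}, $C_k$ is bounded. Hence $e^k-c^k$ and $z^k-\J x^k$ are
$\Oh(1/k)$. By Theorem~\ref{main}(ii), $\|x^k-z^k\|_\M$, $\|x^k-y^k\|_\M$ and
$\|v^k\|$ are $\Oh(1/k)$.

Define $\xi$ by \eqref{xi} with $E_i=\rho t_i(y^i-z^i)$ for all $i$, and use the
notation \eqref{defs}. Then $\xi$ is a run of \eqref{old} with the tolerances
$\varepsilon_i$, which are summable by the Cauchy--Schwarz inequality.
Proposition~\ref{cited} gives $p^i\to\bar x$.

Both $u=x$ and $u=\xi$ satisfy $\|t_{i+1}u^{i+1}-t_iu^i\|_\M=\Oh(1)$, by the first
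paragraph and Lemma~\ref{desc}. Hence $\|u^i\|_\M=\Oh(1)$ and
$\|\Delta u^i\|_\M=\Oh(1/i)$. By (L), the sequences $z^i$ and $p^i$ are bounded and
have increments $\Oh(1/i)$. Thus $\Delta\phi_i=\Oh(1)$. Now $h_{i+1}=d_i$, so summing
\eqref{c0} yields
\[
\|h_k\|_\M^2\le2\langle C_k,\phi_{k-1}\rangle
-2\sum_{i<k-1}\langle C_{i+1},\Delta\phi_i\rangle=\Oh(k).
\]
It follows that $\|x^k-\xi^k\|_\M\to0$, so $z^k-p^k\to0$ by (L). Hence
$y^k,z^k\to\bar x$. Finally, \eqref{upd} gives
$\|x^{k+1}-\bar x\|\le|1-\rho|\,\|x^k-\bar x\|+o(1)$, so $x^k\to\bar x$.
\end{proof}

\begin{corollary}[Mean-square rate]\label{mean}
Under (L), there is $K'$, depending only on $\rho$, $L$ and $\|\M\|_2$, such that
\[
\frac1k\sum_{i<k}t_i^2\big(\|\R x^i\|_\M^2+\|v^i\|^2\big)
\le K'\Big(B_k^2+\frac1k\sum_{i<k}t_i^2\eta_i^2\Big).
\]
In particular, $\eta_k=\Oh(1/k)$ and $\varepsilon_k\equiv0$ give
$\min_{i<k}\|v^i\|=\Oh(1/k)$.
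\end{corollary}
\begin{proof}
The left side does not depend on the iterations $i\ge k$, so we may continue the run
with $\eta_i=\varepsilon_i=0$ for $i\ge k$. Then $B_{2k}=B_k$ and
$H_{2k}^2\le k^{-1}\sum_{i<k}t_i^2\eta_i^2$. Carry out the proof of
Theorem~\ref{main}(ii) with horizon $2k$. By \eqref{final},
$\Gamma\lesssim B_k+H_{2k}$. Since $t_i(x^i-z^i)=G_i+h_i-\phi_i$, condition (L) and
relations \eqref{v}, \eqref{dC} and \eqref{G} give
\[
t_i\big(\|\R x^i\|_\M+\|v^i\|\big)\lesssim\Gamma+\|h_i-\phi_i\|_\M+\|\Delta C_i\|.
\]
Square and average over $i<k$, using $N_i\le2k$ and
$[h-\phi]_{1,\M}+[\Delta C]_1\lesssim\Gamma$.
\end{proof}

We close with three remarks. First, no other rule for choosing $c^k$ allows an exponent
below $1$. For $\A=\M=\I$ on $\mathbb{R}$ we have $\A z^k=(x^k-c^k+e^k)/2$, and a
suitable sign of $e^k$ gives $|\A z^k|\ge\eta_k/2$.

Second, suppose that \eqref{lee}, evaluated at the tolerances $\eta_i$, is $\Oh(1/k)$.
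Then $t_i\eta_i$ is bounded, and
$H_k^2\le3t_k\sup_i(t_i\eta_i)\sum_{i<k}\eta_i/(k-i+2)=\Oh(1)$. The converse fails,
because \eqref{lee} is $\Oh(1/k)$ only for summable tolerances.

Third, suppose that (L) holds, $r=2$, $\varepsilon_k\equiv0$ and
$\eta_k=o(1/(k\sqrt{\log k}))$. Then $H_k\to0$, and Theorem~\ref{main}(ii) gives
$\limsup_kk\|\R x^k\|_\M\le2D/\rho$. The errors do not affect this constant. As
$\rho\uparrow2$ it tends to $D$, the constant of the exact method with $\rho=2$.

\section{Applications}\label{s5}

We use the operators and preconditioners of \cite[Section 5]{Y}. All functions are
closed, proper and convex, a KKT point is assumed to exist, and $y^k=z^k$.

\subsection{Inexact accelerated pADMM}

Consider $\min\{f_1(u_1)+f_2(u_2):A_1u_1+A_2u_2=b\}$. Let $\sigma>0$, $T_j\succeq0$ and
$M_j:=T_j+A_j^*A_j\succ0$ for $j=1,2$. For $x=(u_1,u_2,\mu)$, set
\[
\A x=\begin{pmatrix}\partial f_1(u_1)+A_1^*\mu\\ \partial f_2(u_2)+A_2^*\mu\\
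b-A_1u_1-A_2u_2\end{pmatrix},\qquad
\M=\begin{pmatrix}\sigma M_1&0&A_1^*\\0&\sigma T_2&0\\A_1&0&\sigma^{-1}I\end{pmatrix}.
\]
The inclusion $(s_1,s_2,s_3)\in(\M+\A)x$ is solved successively by
\begin{gather*}
u_2=(\partial f_2+\sigma M_2)^{-1}\big(s_2-\sigma A_2^*(s_3-b)\big),\qquad
\mu=\sigma(s_3+A_2u_2-b),\\
u_1=(\partial f_1+\sigma M_1)^{-1}(s_1-2A_1^*\mu).
\end{gather*}
These maps are Lipschitz, so (L) holds. With $z^k=(\tilde u_1,\tilde u_2,\tilde\mu)$,
$e^k=(e_1^k,e_2^k,0)$ and $c^k=(c_1^k,c_2^k,0)$, the inclusion in \eqref{sub} becomes
\begin{equation}\label{admm}
\begin{aligned}
e_2^k&\in\partial f_2(\tilde u_2)+A_2^*\big(\mu^k+\sigma(A_1u_1^k+A_2\tilde u_2-b)\big)
+\sigma T_2(\tilde u_2-u_2^k)+c_2^k,\\
\tilde\mu&=\mu^k+\sigma(A_1u_1^k+A_2\tilde u_2-b),\\
e_1^k&\in\partial f_1(\tilde u_1)+A_1^*(2\tilde\mu-\mu^k)
+\sigma M_1(\tilde u_1-u_1^k)+c_1^k .
\end{aligned}
\end{equation}
These are the usual pADMM subproblems with the linear terms $\langle c_j^k,u_j\rangle$
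added. If $T_2=0$ and $e_2^k\ne0$, then $e^k\notin\ran\M$, so statement (ii) of
Theorem~\ref{main} is needed.

\subsection{Inexact accelerated preconditioned PDHG}

Consider $\min_u\max_\mu f(u)+\langle Au,\mu\rangle-g^*(\mu)$. For $x=(u,\mu)$ and
$T_1,T_2\succ0$, let
\[
\A x=\begin{pmatrix}\partial f(u)+A^*\mu\\ \partial g^*(\mu)-Au\end{pmatrix},\qquad
\M=\begin{pmatrix}T_1&-A^*\\-A&T_2\end{pmatrix}\succeq0 .
\]
Now $\Q(s_1,s_2)$ is given by $u=(\partial f+T_1)^{-1}s_1$ and
$\mu=(\partial g^*+T_2)^{-1}(s_2+2Au)$, so (L) holds again. With
$z^k=(\tilde u,\tilde\mu)$, the inclusion in \eqref{sub} becomes
\begin{equation}\label{pdhg}
\begin{aligned}
e_1^k&\in\partial f(\tilde u)+A^*\mu^k+T_1(\tilde u-u^k)+c_1^k,\\
e_2^k&\in\partial g^*(\tilde\mu)-A(2\tilde u-u^k)+T_2(\tilde\mu-\mu^k)+c_2^k .
\end{aligned}
\end{equation}

\begin{corollary}[Convergence and KKT residual rate]
Combine \eqref{admm} or \eqref{pdhg} with the updates \eqref{upd}, and suppose that
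$\|(e_1^k,e_2^k)\|\le\eta_k$.
\begin{itemize}
\item[(i)] If $\sup_kH_k<\infty$, for instance if $\eta_k=\Oh(1/(k\sqrt{\log k}))$,
then $x^k$ and $z^k$ converge to a KKT point and
$\operatorname{dist}(0,\A z^k)=\Oh(1/k)$.
\item[(ii)] If $\eta_k=\Oh(1/k)$, then
$\min_{i<k}\operatorname{dist}(0,\A z^i)=\Oh(1/k)$.
\end{itemize}
\end{corollary}
\begin{proof}
Condition (L) was verified above, and $v^k\in\A z^k$. Apply Corollaries~\ref{conv}
and~\ref{mean}.
\end{proof}

\section{Conclusions}\label{s6}

For $0<\rho<2$, feeding back the subproblem residuals lowers the tolerance exponent of
the Halpern-accelerated preconditioned proximal point algorithm from $3/2$ to the
optimal value $1$. The exact requirement for a uniform rate at every iterate is
$\sup_kH_k<\infty$. It covers singular preconditioners under (L), including those of
pADMM and PDHG. Our lower bounds use a dimension that grows with $k$, and we do not
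know the exact requirement in a fixed dimension.

\end{document}
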